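\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Worst-Case Threshold for Almost Global Synchronization
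of Discretely Coupled Andronov-Hopf Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider identical Andronov-Hopf oscillators that interact every
$\tau$ time units through linear resettings. The resettings fix the
synchronized states, preserve the mean and multiply the variance by at
most $\beta<1$. They may be directed and time-varying. Contraction
theory shows that the variance vanishes when $\beta<e^{-2\tau}$, which
is optimal if every initial condition counts. We show that the
threshold becomes $e^{-3\tau/2}$ when a null set is disregarded. If
$\beta<e^{-3\tau/2}$ and the resettings are invertible, almost every
trajectory synchronizes, whatever the number of oscillators. For every
$\beta>e^{-3\tau/2}$, some time-varying network with doubly stochastic
weights fails to synchronize on an open set. The first result also
yields an asymptotic mean square bound for small noise, and a version
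for continuous couplings.
\end{abstract}

\section{Introduction}

Contraction theory deduces the global behavior of a nonlinear system
from uniform bounds on its Jacobian \cite{LS98}. For a network of
identical oscillators, it guarantees synchronization as soon as the
couplings shrink the differences between the oscillators faster than
the individual dynamics can enlarge them \cite{WS05,PS07}. Only one
number has to be known about the couplings, which can thus be directed
or time-varying.

Pham \cite{Pha08} carried this principle over to hybrid stochastic
systems and applied it to Andronov-Hopf oscillators coupled at discrete
instants. If the couplings act with period $\tau$ and contract squared
distances to the synchronization subspace at rate $\beta$, his
condition reads
\begin{equation}\label{eq:old}
\beta<e^{-2\tau}.
\end{equation}
For $\beta>e^{-2\tau}$, two oscillators can remain in antiphase
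forever. That motion is unstable, however, and would not be observed.
This raises the following question: which rates $\beta$ guarantee
synchronization from \emph{almost every} initial condition?

Recent results on these oscillators (also called Stuart-Landau
oscillators) concern continuous couplings. They either require the
connectivity to exceed the linear growth rate, which is the analogue of
(\ref{eq:old}) \cite[Theorem 3]{PPR26}, or confine the initial states
to a half-plane \cite{MPRT25,CH26}. For phase oscillators, almost
global synchronization is known under spectral conditions
\cite{ABK26,McR25}. Those proofs examine the critical points of an
energy, and therefore need fixed symmetric couplings.

This paper shows that the threshold is $e^{-3\tau/2}$, for every
$\tau>0$, in the class of invertible, mean-preserving, possibly
time-varying resettings. The admissible dwell-time is thus $4/3$ times
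that given by (\ref{eq:old}). Section~\ref{sec:model} describes the
system and proves two lemmas on angles. Section~\ref{sec:main} treats
the two sides of the threshold; the case of equality is left open. Its
first half uses invariant cones, as in the theories of inertial
manifolds \cite{MS88} and of dominance \cite{FS19}, with an aperture
governed by a storage function in the sense of \cite{Wil72}.
Section~\ref{sec:comments} deals with noise and with continuous
couplings, section~\ref{sec:cpg} returns to the example of
\cite{Pha08}, and section~\ref{sec:persp} lists open questions.

\textbf{Notations} The average of a family $(a_i)_{1\le i\le n}$ is
written $\av{a}$. States $\x=(\x_1,\dots,\x_n)\in(\mathbb{R}^2)^n$
carry the norm $\|\x\|^2=\av{|\x|^2}$. We let $\sM$ be the subspace
$\x_1=\dots=\x_n$, and $\bar\x$, $\tilde\x$ the orthogonal projections
of $\x$ on $\sM$ and $\sM^\perp$. Thus $\|\tilde\x\|^2$ is the variance.
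For $\x\neq0$, $\theta(\x)\in[0,\pi/2]$ is the angle between $\x$ and
$\sM$, so that $\tan\theta(\x)=\|\tilde\x\|/\|\bar\x\|$.

\section{Discretely coupled oscillators}\label{sec:model}

Consider the hybrid resetting system
\begin{align}
\dot\x_i&=\mathbf f(\x_i)=(1-|\x_i|^2)\x_i+\x_i^\perp,
&&t\notin\tau\mathbb N,\label{eq:flow}\\
\x(k\tau^+)&=\bL_k\,\x(k\tau^-),&&k\ge1,\label{eq:reset}
\end{align}
where $\x_i^\perp$ is $\x_i$ rotated by $\pi/2$. The linear maps $\bL_k$
satisfy the following hypotheses, with $0<\beta<1$.
\begin{description}
\item[\textbf{(H1)}] $\bL_k$ is the identity on $\sM$ and maps
$\sM^\perp$ into itself.
\item[\textbf{(H2)}] $\|\bL_k\x\|^2\le\beta\|\x\|^2$ for all
$\x\in\sM^\perp$.
\end{description}
For instance, (H1) holds for $\bL_k=\bW_k\otimes\bI_2$ with $\bW_k$
doubly stochastic. A trajectory \emph{synchronizes} if its distance to
the circle $\{\x\in\sM:\|\x\|=1\}$ tends to zero.

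We work in the frame rotating at unit speed. This removes the term
$\x_i^\perp$ and preserves (H1) and (H2). Given $\rho>0$, set
\[
\nu=e^{-2\tau}/\rho^2,\qquad
\y_k=\rho^{-1}\sqrt{1-e^{-2\tau}}\;\x(k\tau^+).
\]
Integrating (\ref{eq:flow}) gives
\begin{equation}\label{eq:map}
\y_{k+1}=\rho^{-1}\bL_{k+1}\,\phi(\y_k),
\end{equation}
where $\phi$ acts on each oscillator by
\[
\phi(\y_i)=\y_i/\alpha_i,\qquad \alpha_i=\sqrt{\nu+|\y_i|^2}.
\]
The Jacobian $D\phi(\y_i)$ is symmetric, with eigenvalue
$\nu/\alpha_i^3$ along $\y_i$ and $1/\alpha_i$ in the perpendicular
direction.

\begin{lemma}[One period]\label{lem:one}
Let $\y\ne0$, $\z=\phi(\y)$ and $V=\|\tilde\y\|^2$. Then
\begin{gather}
\|\z\|^2\le\frac{\|\y\|^2}{\nu+\|\y\|^2},\qquad
\|\tilde\z\|^2\le\frac{V}{\nu+V},\label{eq:var}\\
\sin^2\theta(\z)\le\sin^2\theta(\y)+\tfrac14\log(1+V/\nu),\label{eq:log}\\
\theta(\z)\le2\theta(\y).\label{eq:double}
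\end{gather}
\end{lemma}

\textbf{Proof} The solution of $\dot\p_i=-|\p_i|^2\p_i$, $\p(0)=\y$,
equals $\sqrt\nu\,\z$ at time $1/(2\nu)$. Let $S=\|\tilde\p\|^2$ and
$u_i=|\p_i|^2-\|\p\|^2$. Let $w=\av{u^2}^{1/2}$ and
$c=\av{u\,\bar\p\cdot\tilde\p}$, so that $|c|\le w\|\bar\p\|\sqrt S$.
One has
\begin{align*}
\tfrac12\tfrac{d}{dt}\|\p\|^2&=-\|\p\|^4-w^2,\\
\tfrac12\tfrac{d}{dt}\|\bar\p\|^2&=-\|\p\|^2\|\bar\p\|^2-c.
\end{align*}
Maximizing over $w$ yields
\begin{gather*}
\tfrac12\dot S=-\|\p\|^2S-w^2+c\le-S^2,\\
\tfrac{d}{dt}\sin^2\theta(\p)
=\frac{2\,(c-w^2\cos^2\theta(\p))}{\|\p\|^2}\le\frac S2.
\end{gather*}
Hence $S(t)\le V/(1+2tV)$, and likewise for $\|\p\|^2$. This gives
(\ref{eq:var}) and, by integration, (\ref{eq:log}).

Next, let $\alpha_0=\sqrt{\nu+\|\bar\y\|^2}$. Since
$|\alpha_i-\alpha_0|\le|\tilde\y_i|$ and $|\z_i|<1$, one has
$\|\alpha_0\z-\y\|\le\|\tilde\y\|=\|\y\|\sin\theta(\y)$. The angle
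between $\z$ and $\y$ is thus at most $\theta(\y)$, which implies
(\ref{eq:double}). $\Box$

The second lemma is related to the Kantorovich inequality, which bounds
the angle between $\bv$ and $\bJ\bv$ through the condition number of
$\bJ$. Here the smallest eigenvalue is replaced by an average. This is
what makes our estimates independent of $n$.

\begin{lemma}[Angle inequality]\label{lem:angle}
In a Euclidean space with a subspace $\sM$, let $\bJ$ be symmetric with
$0<\bJ\le\bI$. Assume that $\e\cdot(\bI-\bJ)(\bI+\bJ)^{-1}\e\le d$ for
all unit vectors $\e\in\sM$. Then for all $\bv\neq0$
\[
\sin^2\theta(\bJ\bv)\le\sin^2\theta(\bv)+d.
\]
\end{lemma}

\textbf{Proof} Let $s=\sin^2\theta(\bv)$. We may assume $s+d<1$. After
rescaling, $\bv=\e+\bk$ with $\e$ a unit vector of $\sM$ and
$\|\bk\|^2=s$. Let $\bk'$ point opposite to $\bJ\bv$, with
$\|\bk'\|^2=1-s-d$. The vectors $\ba=(\bk+\bk')/2$ and
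$\bb=(\bk-\bk')/2$ satisfy $\|\ba\|^2+\|\bb\|^2=(1-d)/2$. Therefore
\begin{align*}
\bJ\bv\cdot(\e+\bk')&=\bJ(\e+\ba)\cdot(\e+\ba)-\bJ\bb\cdot\bb\\
&\ge\bJ(\e+\ba)\cdot(\e+\ba)+\|\ba\|^2-\tfrac{1-d}2\\
&\ge\e\cdot\bJ(\bI+\bJ)^{-1}\e-\tfrac{1-d}2\ \ge\ 0,
\end{align*}
where the last line comes from minimizing over $\ba$. Thus
$\bJ\bv\cdot\e\ge\sqrt{1-s-d}\,\|\bJ\bv\|$. $\Box$

\section{Almost global synchronization}\label{sec:main}

The threshold can be guessed from one configuration. Put half of the
oscillators in steady antiphase with the other half, and a negligible
group at the origin. Over one period, a common displacement along the
axis of the configuration is multiplied by $e^{-2\tau}\beta^{-3/2}$. A
displacement of the small group is multiplied by $e^{\tau}\beta^{1/2}$.
The first factor is the larger one exactly when $\beta<e^{-3\tau/2}$.

\subsection{The common displacement dominates}

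Assume $\beta<e^{-3\tau/2}$ and choose $\rho=e^{-3\tau/4}$. Then
\[
\nu=e^{-\tau/2},\qquad \beta<\rho^2=\nu^3.
\]
We set $h=1-\nu$. For a state $\y$ we write $\z=\phi(\y)$,
$V=\|\tilde\y\|^2$, $\mu=\|\bar\y\|$ and $U=V+\nu^3\mu^2$. Primes refer
to the next state in (\ref{eq:map}), so that
\begin{equation}\label{eq:next}
\mu'=\|\bar\z\|/\rho,\qquad V'\le(\beta/\rho^2)\|\tilde\z\|^2.
\end{equation}
By (\ref{eq:var}), $V'\le(\beta/\rho^2)V/(\nu+V)$ and
$U'\le U/(\nu^4+U)$. Hence the compact set
\[
\sK=\{V\le h,\ U\le\tfrac32(1-\nu^4)\}
\]
is forward invariant. All trajectories lie in its interior after $k_0$
steps, where $k_0$ depends only on $\beta$ and $\tau$. On $\sK$ one
also has $\|\tilde\z\|^2\le h$. Define
\[
\sU=\{\y\in\sK:\mu^2\le\chi V\},\quad
\chi=\begin{cases}4/3&\text{if }\nu\le1/4,\\
1/(5\nu)&\text{if }\nu>1/4.\end{cases}
\]

\begin{lemma}[Capture]\label{lem:capture}
If $\y\in\sK\setminus\sU$, then
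\[
\tan\theta(\y')\le(\sqrt\beta/\rho)\tan\theta(\y),
\]
and the trajectory synchronizes.
\end{lemma}

\textbf{Proof} By (\ref{eq:next}), the inequality follows from
\begin{equation}\label{eq:goal}
\rho\tan\theta(\z)\le\tan\theta(\y).
\end{equation}
This is clear if $V=0$, so let $\xi=\mu^2/V>\chi$. By
(\ref{eq:double}), inequality (\ref{eq:goal}) holds whenever
$2\rho\le1-1/\xi$. That settles the case $\nu\le1/4$, and also the case
$\nu\le1/2$, $\xi\ge5/\nu^2$.

In general, (\ref{eq:goal}) means $\sin^2\theta(\z)\le1/(1+\nu^3\xi)$.
By (\ref{eq:log}), it suffices to have
\begin{equation}\label{eq:goal2}
g(\xi)\log(1+V/\nu)\le4(1-\nu^3),
\end{equation}
where $g(\xi)=(1+1/\xi)(1+\nu^3\xi)$. Two cases remain.
\begin{itemize}
\item $\nu>1/4$ and $1/(5\nu)\le\xi\le5/\nu^2$. The convex function $g$
equals $(1+5\nu)(1+\nu^2/5)$ at both ends. Moreover
$1+5\nu\le4\sqrt\nu(1+\nu)$ and $(1+\nu)(1+\nu^2/5)\le1+\nu+\nu^2$.
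Then (\ref{eq:goal2}) follows from
$\log(1+V/\nu)\le\log(1/\nu)\le h/\sqrt\nu$.
\item $\nu>1/2$ and $\xi\ge5/\nu^2$. The left side of (\ref{eq:goal2})
is at most $\frac65U/\nu\le\frac95(1-\nu^4)/\nu$. This is at most
$4(1-\nu^3)$ because $\nu+\nu^2+\nu^3\ge9/11$.
\end{itemize}

The trajectory therefore stays in $\sK\setminus\sU$, and
$\theta(\y_k)\to0$. Since $\phi$ is Lipschitz,
\[
\mu_{k+1}^{-2}=(1+o(1))\,\rho^2(\nu\mu_k^{-2}+1).
\]
Hence $\mu_k^2\to(1-e^{-2\tau})/\rho^2$, that is, $\|\bar\x\|\to1$.
$\Box$

Inside $\sU$, a growing mean can raise the amplitudes for a while,
which weakens the instability of the mean. The next lemma shows that
the excess is repaid if the trajectory remains in $\sU$.

\begin{lemma}[Storage function]\label{lem:storage}
Let
\[
b=\frac{8}{9(1+\nu)},\qquad Z(\y)=\frac{\nu\mu^2+b\,(h-V)}{h}.
\]
Then $0\le Z\le b$ on $\sU$, and if $\y,\y'\in\sU$,
\[
Z(\y)+\av{\log\alpha^2}\le\nu Z(\y').
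\]
\end{lemma}

\textbf{Proof} The bounds on $Z$ follow from $\nu\chi\le1/3<b$. Set
\[
\Theta(\nu)=\frac{4b\nu^2+2h}{1+b\nu^2}=\frac{18+14\nu^2}{9+9\nu+8\nu^2}.
\]
We first check that
\begin{equation}\label{eq:table}
(1+\chi)(1+\nu^3\chi)\le\Theta^2.
\end{equation}
The function $\Theta$ decreases on $[0,1]$, its derivative having the
sign of $7\nu^2-2\nu-9$. At $\nu=1/4$, $1/2$, $1$, its square exceeds
$2.5$, $1.9$, $1.5$ respectively. For $\nu\le1/4$, the left side of
(\ref{eq:table}) is at most $343/144<2.4$. For $\nu>1/4$ it is the
convex function $(1+1/(5\nu))(1+\nu^2/5)$, whose values at the same
three points are $1.8225$, $1.47$ and $1.44$. This proves
(\ref{eq:table}).

Since $\y,\y'\in\sU$, one has $\|\y\|^2\le(1+\chi)h$ and
$\|\z\|^2\le(1+\nu^3\chi)h$. Thus $\|\y\|\|\z\|$ and $\|\z\|^2$ are both
at most $h\Theta$.

Let $m=\|\bar\z\|$ and
\[
D=\av{(\alpha-1/\alpha)^2},\qquad E=\av{\alpha^2-1-\log\alpha^2}.
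\]
For all $\alpha>0$,
\begin{align*}
(\alpha-1/\alpha)^2&\ge4(\alpha-1)^2/\alpha,\\
\alpha^2-1-\log\alpha^2&\ge6(\alpha-1)^2/(\alpha+2).
\end{align*}
In the second inequality, the difference of the two sides vanishes at
$1$ and has derivative $2(\alpha-1)^3(\alpha+4)/(\alpha(\alpha+2)^2)$.
Now $|\mu-m|\le\av{|\alpha-1|\,|\z|}$ and
$\av{\alpha|\z|^2}\le\|\y\|\|\z\|$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:DE}
D\ge\frac{4(\mu-m)^2}{h\Theta},\qquad E\ge\frac{2(\mu-m)^2}{h\Theta}.
\end{equation}

Let $q=h-V\ge0$. From $\av{\alpha^2}=1+\mu^2-q$ and
$\|\z\|^2=1-\nu\av{\alpha^{-2}}$, one obtains
\begin{gather*}
\av{\log\alpha^2}=\mu^2-q-E,\\
h-V'\ge h-\|\tilde\z\|^2=m^2+\nu(q-\mu^2+D).
\end{gather*}
Together with $\mu'^2=m^2/\nu^3$ and (\ref{eq:DE}), this leads to
\begin{align*}
h\big[&\nu Z(\y')-Z(\y)-\av{\log\alpha^2}\big]\\
&\ge(1+b\nu^2)\Big(\frac{m^2}{\nu}-\mu^2\Big)+b\nu^2D+hE+\frac{hq}9\\
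&\ge(1+b\nu^2)\Big(\frac{m^2}{\nu}-\mu^2+\frac{(\mu-m)^2}{h}\Big)\\
&=(1+b\nu^2)\frac{(m-\nu\mu)^2}{\nu h}\ \ge\ 0.\qquad\Box
\end{align*}

\begin{lemma}[Separation]\label{lem:sep}
Let two trajectories $\y_k$, $\y_k^*$ lie in $\sU$ for
$k_1\le k\le k_2$, with $\y_{k_1}-\y_{k_1}^*\in\sM$. Then
\[
\|\bar\y_{k_2}-\bar\y^*_{k_2}\|\ge
\sqrt{\rho/5}\;e^{(k_2-k_1)\tau/4}\,\|\y_{k_1}-\y^*_{k_1}\|.
\]
\end{lemma}

\textbf{Proof} Assume $\y_{k_1}\ne\y^*_{k_1}$. At each step,
$\z-\z^*=\nu^{-1/2}\bJ(\y-\y^*)$, where $\bJ$ is block diagonal with
symmetric blocks
\[
\bJ_i=\sqrt\nu\int_0^1D\phi\big((1-u)\y_i+u\y_i^*\big)\,du\le\bI.
\]
Since $\alpha_i$ is a convex function of $\y_i$, the eigenvalues of
$\bJ_i$ are at least
\[
\int_0^1\frac{\rho\,du}{((1-u)\alpha_i+u\alpha_i^*)^3}
=\frac{\rho(\alpha_i+\alpha_i^*)}{2(\alpha_i\alpha_i^*)^2}\ge j_i,
\]
where $j_i=\rho(\alpha_i\alpha_i^*)^{-3/2}\le1$. One has
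$\frac{1-j}{1+j}=\tanh(\frac12\log\frac1j)$, and $\tanh$ is concave on
$[0,\infty)$. With $\omega=3\rho/(1+\rho)^2$, lemma~\ref{lem:angle}
therefore applies to $\bJ$ with
\[
d=\frac{1-\rho}{1+\rho}+\omega\av{\log\alpha+\log\alpha^*}.
\]

To measure the growth, we add one coordinate orthogonal to the state
space, and extend $\bJ$ by $1$ on it. This does not change $d$. Set
\[
\bv_k=\big(\y_k-\y_k^*,\ \sqrt\rho\,\nu^{-(k-k_1)/2}
\|\y_{k_1}-\y^*_{k_1}\|\big).
\]
By (H1) and (H2), $\tan\theta(\bv_{k+1})\le\rho\tan\theta(\bJ\bv_k)$.
Let $Z_k=(Z(\y_k)+Z(\y_k^*))/2$. We show by induction that
\[
\sin^2\theta(\bv_k)\le s_k:=\frac{\rho}{1+\rho}+\omega Z_k.
\]
Note that $\omega\le3/4$ and $\nu\ge\rho$, so that
$s_k\le(\rho+\frac23)/(1+\rho)\le5/6$.

The claim holds at $k_1$, where $\tan^2\theta(\bv_{k_1})=\rho$. If it
holds at $k$, lemmas \ref{lem:angle} and \ref{lem:storage} give
\begin{equation}\label{eq:have}
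\sin^2\theta(\bJ\bv_k)\le\frac1{1+\rho}+\omega\nu Z_{k+1}.
\end{equation}
For the claim at $k+1$, it suffices that the left side be at most
\begin{equation}\label{eq:need}
\frac{s_{k+1}}{\rho^2+(1-\rho^2)s_{k+1}}
=\frac1{1+\rho}+\frac{\omega Z_{k+1}}{1+\kappa Z_{k+1}},
\end{equation}
where $\kappa=3\frac{1-\rho}{1+\rho}$. By concavity of $\tanh$,
$\kappa\le\frac92\frac{1-\nu}{1+\nu}$. Hence
$\kappa Z_{k+1}\le4h/(1+\nu)^2\le h/\nu$, that is,
$1+\kappa Z_{k+1}\le1/\nu$. The right side of (\ref{eq:have}) is thus
at most (\ref{eq:need}), and the induction is complete.

Finally, $\tan^2\theta(\bv_{k_2})\le5$. The added coordinate of
$\bv_{k_2}$ is therefore at most
$\sqrt5\,\|\bar\y_{k_2}-\bar\y_{k_2}^*\|$. Since
$\nu^{-1/2}=e^{\tau/4}$, this is the result. $\Box$

\begin{theorem}[Case $\beta<e^{-3\tau/2}$]\label{th:pos}
Assume (H1) and (H2) with $\beta<e^{-3\tau/2}$, and that the $\bL_k$
are invertible. Then, for every $n$, the trajectory of
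(\ref{eq:flow})--(\ref{eq:reset}) synchronizes for all initial
conditions outside a closed set of Lebesgue measure zero.
\end{theorem}

\textbf{Proof} Let $F$ be the closed set of states at step $k_0$ whose
trajectories remain in $\sU$ forever. By lemma~\ref{lem:capture}, every
trajectory with $\y_{k_0}\notin F$ synchronizes. Since $\sU$ is
bounded, lemma~\ref{lem:sep} shows that $F$ meets each translate of
$\sM$ in at most one point. By Fubini's theorem, $F$ is a null set. So
is its preimage under the local diffeomorphism $\y_0\mapsto\y_{k_0}$.
$\Box$

\subsection{The small group dominates}

On the other side of the threshold, a small group can amplify a
displacement of the mean, reverse it, and use it to cancel the
original. Nonnegative weights alone cannot reverse a sign. The reversal
comes from the oscillators, which act like a succession of polarizers.

\begin{theorem}[Case $\beta>e^{-3\tau/2}$]\label{th:neg}
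Let $\tau>0$ and $e^{-3\tau/2}<\beta<1$. There exist $n$ and invertible
doubly stochastic matrices $\bW_k$ such that
$\bL_k=\bW_k\otimes\bI_2$ satisfies (H1) and (H2), and
$\liminf_{t\to\infty}\|\tilde\x(t)\|>0$ for a nonempty open set of
initial conditions.
\end{theorem}

\textbf{Proof} We now take $\rho=\sqrt\beta$ in (\ref{eq:map}). The
assumption becomes $\nu^{3/2}<\rho<1$.

\emph{The matrices.} Divide the oscillators into four classes of
relative sizes $p_1$, $p_2$ and $p_3=p_4$, with $p_1\ge p_2$. Let
$\s_i\in\mathbb R^n$ be $+1$ on one half of class $i$, $-1$ on the other
half, and $0$ elsewhere. Let $\bP$ average over the whole network and
$\mathbf A$ within each class. Consider
\begin{equation}\label{eq:W}
\bW=(1-\rho)\bP+\rho(\mathbf A+\bB),\quad
\bB=\sum_{i,j}c_{ij}\frac{\s_i\s_j^T}{p_jn}.
\end{equation}
This matrix is doubly stochastic if $|c_{ii}|\le1$ and
$|c_{ij}|\le p_j(1-\rho)/\rho$ for $i\ne j$. Since $\mathbf A$ and $\bB$
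act on orthogonal subspaces, (H2) holds if $\|\bB\|\le1$.

A state $\sum_i\s_i\otimes\bv_i$ is mapped to one of the same form,
with $\bv_i'=\sum_jc_{ij}\phi(\bv_j)$. Since $D\phi$ is even, an
infinitesimal perturbation equal to $\bu_i$ on class $i$ also keeps its
form, with
\begin{equation}\label{eq:lin}
\bu_i'=D\phi(\bv_i)\bu_i+\frac{1-\rho}{\rho}\sum_jp_jD\phi(\bv_j)\bu_j.
\end{equation}

\emph{A block of resettings.} Choose $a\in(\sqrt\nu,1)$ with
$\nu/(\rho a^3)<\nu^{-1/2}$, and let $r=\sqrt{a^2-\nu}$. Let $\e_1,\e_2$
be the standard basis of $\mathbb R^2$. Start from the state $\y^\circ$
with $\bv_1=p_2r\e_1$, $\bv_2=p_2r\e_2$ and $\bv_3=\bv_4=0$. Apply the
following stages, in which unspecified $c_{ij}$ are zero.
\begin{enumerate}
\item Using $c_{11}=c_{22}\in(0,1]$, bring $(\bv_1,\bv_2)$ to
$(r\e_1,r\e_2)$. This takes finitely many steps, as the iterates of
$\phi$ increase the radius toward $\sqrt{1-\nu}>r$. In stages 2--4 these
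values are held by $c_{11}=c_{22}=a$.
\item Keep $\bv_3=\bv_4=0$ for $N'$ steps.
\item Using $c_{31},c_{32}$, give $\bv_3$ the value
$\lambda\eta(\sqrt3,-1)$ for $N$ steps, then $\lambda\eta(\sqrt3,1)$ for
$N$ steps, where $\lambda\in[0,1]$. Using $c_{41},c_{42}$, make $\bv_4$
the mirror image of $\bv_3$ in the first axis.
\item Keep $\bv_3=\bv_4=0$ for $N'$ steps.
\item Apply $\bP+\rho\bB$, in place of (\ref{eq:W}), with
$c_{12}=c_{21}=p_2a$.
\end{enumerate}
The last matrix is doubly stochastic and satisfies (H2). It produces
$\bv_1=p_2r\e_2$ and $\bv_2=p_2r\e_1$, which is the mirror image of
$\y^\circ$ in the diagonal. The other matrices are admissible if $\eta$
is small given $p_2$, and $p_3$ is then small enough: in stage 3,
$\|\bB\|\le a+O(\sqrt{p_3})$.

\emph{The block can erase one direction of $\sM$.} A perturbation
$\bu\in\sM\simeq\mathbb R^2$ of $\y^\circ$ is mapped by the block to
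$\mathbf H\bu\in\sM$. The matrix $\mathbf H$ is diagonal, because
(\ref{eq:lin}) is invariant under reflection in the first axis combined
with the exchange of classes 3 and 4. We choose the parameters so that
$\mathbf H\e_1=0$.

Start with $\bu_i=\e_1$ for all $i$, and follow the first coordinates
of $\bu_1,\bu_2,\bu_3$. They are positive after stage 1. In stages 2
and 4 they evolve by
\[
\bT=\Big(\bI+\frac{1-\rho}\rho\mathbf 1\p^T\Big)\mathbf D,\quad
\mathbf D=\mathrm{diag}\Big(\frac\nu{a^3},\frac1a,\frac1{\sqrt\nu}\Big),
\]
where $\p=(p_1,p_2,2p_3)^T$. Stage 3 acts on them by a matrix
$\bG_\lambda$, continuous in $\lambda$, with $\bG_0=\bT^{2N}$. Thus
$H_{11}$ has the sign of
$\p^T\mathbf D\bT^{N'}\bG_\lambda\bT^{N'}\bu^0$, where $\bu^0$ is a
positive vector. In particular $H_{11}>0$ for $\lambda=0$.

For $\p=(1,0,0)^T$, $\bT$ is triangular with eigenvalues
$\nu/(\rho a^3)$, $1/a$ and $\nu^{-1/2}$, and the last is strictly the
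largest. Fix a small rational $p_2>0$ for which $\nu^{-1/2}$ remains
simple and dominant at $p_3=0$. Then fix $\eta$. At $p_3=0$ the
dominant right eigenvector is $\mathbf r=(0,0,1)^T$, and
$\bG_1\mathbf r=g\,\mathbf r$ with
\[
g=\e_1^TD\phi\big(\eta(\sqrt3,1)\big)^ND\phi\big(\eta(\sqrt3,-1)\big)^N\e_1.
\]
As $N\to\infty$, the normalized powers tend to the projections on the
directions at $120^\circ$ and $60^\circ$. The normalized value of $g$
thus tends to $\cos120^\circ\cos^260^\circ=-1/8$. Fix $N$ with $g<0$.

By continuity, for a small rational $p_3>0$, the left and right Perron
vectors of the positive matrix $\bT$ satisfy
$\boldsymbol\ell^T\bG_1\mathbf r<0$. By the Perron-Frobenius theorem,
$H_{11}<0$ for $\lambda=1$ and $N'$ large. Some $\lambda\in(0,1)$
therefore gives $H_{11}=0$. We take $n$ such that every $p_in$ is an
even integer.

\emph{Stability.} Let $\Psi$ be the map obtained by running the block
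twice. The dynamics commutes with reflections, so
$\Psi(\y^\circ)=\y^\circ$ and the second run erases $\e_2$. Hence
$D\Psi(\y^\circ)$ vanishes on $\sM$.

By stage 5, $\Psi$ takes its values in the sum of $\sM$ and the space
of states $\s_1\otimes\bv_1+\s_2\otimes\bv_2$. On the latter space,
$\Psi$ preserves the direction of each $\bv_i$. It acts on
$|\bv_i|^{-2}$ by an affine map with positive coefficients. That map
has the positive fixed point $(p_2r)^{-2}$, so its slope is less than
$1$.

Thus $\y^\circ$ lies on a two-dimensional torus of fixed points, and
all eigenvalues of $D\Psi(\y^\circ)$ transverse to the torus lie in
$[0,1)$. Near $\y^\circ$, in an adapted norm, the distance to the torus
decreases geometrically, and the displacement along the torus at each
iteration is bounded by a multiple of that distance. All trajectories
starting close enough to $\y^\circ$ therefore stay close to the
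periodic trajectory of $\y^\circ$, whose variance is bounded away from
zero.

The same estimates tolerate perturbations with a small enough sum. We
may thus replace each $\bW_k$ by
\[
(1-\varepsilon_k)\bW_k+\varepsilon_k\big((1-\rho)\bP+\rho\bI\big),
\]
with $\sum\varepsilon_k$ small. This matrix is doubly stochastic,
satisfies (H2), and is invertible for all but finitely many values of
$\varepsilon_k$. $\Box$

\section{Comments}\label{sec:comments}

\subsection{Noisy trajectories}

Consider now
\[
d\x_i=\mathbf f(\x_i)\,dt+\sigma_c\,dW_i,\quad
\x(k\tau^+)=\bL_k\x(k\tau^-)+\sigma_dw_k,
\]
with independent standard Brownian motions $W_i$ and standard Gaussian
vectors $w_k$. Small noise removes both the exceptional set and the
need for invertibility.

\begin{corollary}\label{cor:noise}
Assume (H1) and (H2) with $\beta<e^{-3\tau/2}$, and let $K>0$. There
exist $C,\sigma_0>0$, depending only on $n,\beta,\tau,K$, such that if
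$0<\sigma_d\le\sigma_0$ and $\sigma_c\le K\sigma_d$, then from every
initial condition
\[
\limsup_{t\to\infty}\mathbb E\big(\|\tilde\x(t)\|^2\big)\le C\sigma_d^2.
\]
\end{corollary}

\textbf{Proof} Write $\sigma=\sigma_d$, and let $c,C$ denote positive
constants. The field $\mathbf f$ is one-sided Lipschitz. By It\^o's
formula, each step of the noisy system thus differs from
(\ref{eq:map}) by an error whose norm exceeds $u$ with conditional
probability at most $Ce^{-cu^2/\sigma^2}$, uniformly in the state.

At a point of the synchronized circle, the linearization of
(\ref{eq:map}) preserves $\sM$ and $\sM^\perp$. It contracts the
directions normal to the circle by $\max(\sqrt\beta,e^{-2\tau})$. Hence,
in some open tube $\sN$ around the circle, (\ref{eq:map}) multiplies
the distance to the circle by at most $\zeta<1$. A noisy step leaves
$\sN$ with probability at most $Ce^{-c_1/\sigma^2}$, for some $c_1>0$.

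Let $r>0$. The range of (\ref{eq:map}) lies in a fixed ball. Take any
point of this ball and any sequence satisfying (H1) and (H2). By lemmas
\ref{lem:capture} and \ref{lem:sep}, the noise-free trajectory can be
made to synchronize by adding, at step $k_0$, a vector of $\sM$ of norm
less than $r$. The set of such points and sequences is compact in the
product topology, and entering $\sN$ at a given step is an open
condition. Hence there is a common $T$ such that some such vector
brings the trajectory into $\sN$ at step $T$, with a uniform margin.

The Gaussian term at step $k_0$ imitates this vector within a fixed
tolerance, and the other errors stay within that tolerance, with
probability at least $\frac12e^{-Cr^2/\sigma^2}$ for $\sigma$ small.
Here $C$ does not depend on $r$, and we fix $r$ with $Cr^2\le c_1/2$.
Then $\pi_k=\mathbb P(\y_k\notin\sN)$ satisfies
\[
\pi_{k+T+1}\le\big(1-\tfrac12e^{-c_1/(2\sigma^2)}\big)\pi_k
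+Ce^{-c_1/\sigma^2},
\]
so that $\limsup\pi_k\le Ce^{-c_1/(2\sigma^2)}$.

The root mean square distance $d_k$ from $\y_k$ to the circle obeys
$d_{k+1}\le\zeta d_k+C\sqrt{\pi_k}+C\sigma$. Hence
$\limsup d_k\le C\sigma$. Between resettings, the bound follows from
the one-sided Lipschitz property. $\Box$

\subsection{Continuous couplings}

The constants in lemmas \ref{lem:capture} and \ref{lem:sep} do not
degenerate as $\tau\to0$. For mean-preserving continuous couplings, the
contraction condition $\lambda>1$ of \cite{PS07} can thus be relaxed.

\begin{corollary}
Consider $\dot\x_i=\mathbf f(\x_i)-(\bG(t)\x)_i$, with $\bG$ bounded and
piecewise continuous. Assume that $\bG$ and $\bG^T$ vanish on $\sM$,
and that $\x\cdot\bG\x\ge\lambda\|\x\|^2$ on $\sM^\perp$ with
$\lambda>3/4$. Then $\tilde\x(t)\to0$ for almost every initial
condition.
\end{corollary}

\textbf{Proof} As in lemma~\ref{lem:one}, $S=\|\tilde\x\|^2$ satisfies
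$\dot S\le2S(1-\lambda-S)$, and $\|\x\|^2$ satisfies the same inequality
with $\lambda=0$. At some time $t_0$, all trajectories therefore have
$S<1/4$ and $\|\x\|^2<3/2$.

From $t_0$ on, alternate the uncoupled flow and the linear coupling
flow with step $\tau$. This is a system
(\ref{eq:flow})--(\ref{eq:reset}) with $\beta=e^{-2\lambda\tau}$. As
$\tau\to0$, its trajectories start in $\sK$ and converge to the
continuous ones on bounded time intervals.

Suppose that the approximations of a trajectory leave $\sU$ before a
time $T$, along a sequence $\tau\to0$. In the limit,
lemma~\ref{lem:capture} gives
$\|\tilde\x(t)\|\le\sqrt5\,e^{-(\lambda-3/4)(t-T)}\|\bar\x(t)\|$ for
$t\ge T$. So if $\tilde\x\not\to0$, the approximations stay in $\sU$ up
to any fixed time, for $\tau$ small. If two such trajectories differed
at $t_0$ by a nonzero element of $\sM$, lemma~\ref{lem:sep} would make
them separate like $e^{t/4}$. This is impossible since they are
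bounded, and we conclude as in theorem~\ref{th:pos}. $\Box$

\section{Application: the three-oscillator pattern generator}
\label{sec:cpg}

In the central pattern generator of \cite{Pha08}, three oscillators on
a one-way ring are reset by
\[
\x_i\mapsto(1-\gamma)\x_i+\gamma\mathbf R\x_{i+1},\qquad0<\gamma<1,
\]
where $\mathbf R$ is the rotation by $2\pi/3$. In the variables
$\mathbf R^i\x_i$, the resetting is a doubly stochastic circulant
matrix. It is invertible and satisfies (H2) with
$\beta=3\gamma^2-3\gamma+1$. By theorem~\ref{th:pos}, almost every
trajectory becomes $2\pi/3$-phase-locked if
\[
3\gamma^2-3\gamma+1<e^{-3\tau/2}.
\]
With small independent noises, corollary~\ref{cor:noise} then gives an
asymptotic mean square phase-locking error of order $\sigma_d^2$.

For the dwell-time $\tau=0.1$ simulated in \cite{Pha08}, the smallest
certified gain drops from about $0.065$ to about $0.049$. For
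$\gamma=1/2$, the largest certified dwell-time rises from $\log2$ to
$\frac43\log2$. Theorem~\ref{th:neg} does not say that these values are
optimal for this particular network. It says that no larger threshold
can be deduced from (H1), (H2) and invertibility alone.

\section{Perspectives}\label{sec:conclusion}\label{sec:persp}

The following questions remain open:
\begin{itemize}
\item deciding the borderline case $\beta=e^{-3\tau/2}$,
\item finding the threshold for time-invariant directed couplings, or
for a bounded number of oscillators, since the networks of
theorem~\ref{th:neg} are time-varying and may be large,
\item making the constants of corollary~\ref{cor:noise} explicit, and
bounding the duration of the transient,
\item extending lemma~\ref{lem:storage} to oscillators whose frequency
depends on their amplitude.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{LS98} W.~Lohmiller and J.-J. Slotine, ``On contraction analysis
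for non-linear systems,'' \emph{Automatica}, vol.~34, 1998.

\bibitem{WS05} W.~Wang and J.-J. Slotine, ``On partial contraction
analysis for coupled nonlinear oscillators,'' \emph{Biological
Cybernetics}, vol.~92, 2005.

\bibitem{PS07} Q.-C. Pham and J.-J. Slotine, ``Stable concurrent
synchronization in dynamic system networks,'' \emph{Neural Networks},
vol.~20, 2007.

\bibitem{Pha08} Q.-C. Pham, ``Analysis of discrete and hybrid stochastic
systems by nonlinear contraction theory,'' arXiv:0804.0934, 2008.

\bibitem{PPR26} N.~Pouradier Duteil, D.~Poyato, and D.~N. Reynolds,
``Graph-induced rotational twisted states in systems of identical
oscillators,'' arXiv:2607.11833, 2026.

\bibitem{MPRT25} A.~P. Mill\'an, D.~Poyato, D.~N. Reynolds, and
F.~Tudisco, ``Synchronization of coupled Stuart-Landau oscillators: How
heterogeneity can facilitate synchronization,'' arXiv:2510.05243, 2025.

\bibitem{CH26} K.-W. Chen and T.-Y. Hsiao, ``Global complete
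synchronization in networks of identical Stuart-Landau oscillators,''
arXiv:2601.10234, 2026.

\bibitem{ABK26} P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza,
S.~H. Strogatz, and A.~Townsend, ``Expander graphs are globally
synchronizing,'' \emph{Advances in Mathematics}, vol.~488, 2026.

\bibitem{McR25} A.~D. McRae, ``Benign landscapes for synchronization on
spheres via normalized Laplacian matrices,'' arXiv:2503.18801, 2025.

\bibitem{MS88} J.~Mallet-Paret and G.~R. Sell, ``Inertial manifolds for
reaction diffusion equations in higher space dimensions,''
\emph{Journal of the American Mathematical Society}, vol.~1, 1988.

\bibitem{FS19} F.~Forni and R.~Sepulchre, ``Differential dissipativity
theory for dominance analysis,'' \emph{IEEE Transactions on Automatic
Control}, vol.~64, 2019.

\bibitem{Wil72} J.~C. Willems, ``Dissipative dynamical systems, part I:
General theory,'' \emph{Archive for Rational Mechanics and Analysis},
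vol.~45, 1972.

\end{thebibliography}

\end{document}
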